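# Maintaining Alignment Kernels by Compressed Multiplication of Totally Nonnegative Matrices: Algorithms and Theoretical Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust training for time series repeatedly evaluates the global alignment kernel (GAK) between a fixed signal and a changing perturbed copy. For length $T$, the standard evaluation takes quadratic time. We reduce the maintenance of this kernel to a general question about matrices and answer that question.

Let $A$ be an $n\times n$ matrix with positive entries and nonnegative minors, and suppose $\log(A_{11}A_{nn}/A_{1n}A_{n1})\le M$. We show that $\tilde O(n+M)$ numbers describe *every entry of $A$ to small relative error*. We also show that two such descriptions can be multiplied in $\tilde O(n+M)$ arithmetic operations. The dependence on accuracy is polylogarithmic. This is a sum-product counterpart of Tiskin's near-linear min-plus multiplication of unit-Monge matrices.

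As a consequence, for local costs in $[0,\Delta]$ and temperature $\nu\ge c_0\Delta\log^2T$, the GAK can be maintained to relative error $\epsilon$ in worst-case time $T\,\mathrm{polylog}(T/\epsilon)$ per changed time step of the perturbed series. An exactly unbiased gradient of its logarithm can be sampled in the same expected time. At every fixed temperature, the same bounds hold for bounded metric costs when the fixed signal has bounded total variation. The update bound also holds at every fixed temperature for edit kernels with bounded costs.

## Introduction

Elastic similarity measures let a time-series model tolerate changes of timing. Belkhouja, Yan, and Doppa (2022) use one of them, the GAK of Cuturi et al. (2007), for robust training. Their adversary perturbs a signal $x$ to $x+a$ and pays a penalty proportional to $-\log k_{\mathrm{GAK}}(x,x+a)$. Up to scale, this penalty is soft dynamic time warping, or soft-DTW (Cuturi and Blondel 2017).

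The penalty must be recomputed whenever $a$ changes, at cost $O(T^2)$. Belkhouja et al. aim for $O(T)$ by sampling a few alignments and keeping a moving average. The resulting gradients are biased, and their guarantee involves variance and smoothness constants whose growth with $T$ is not controlled.

When only the *best* alignment matters, recomputation is well understood. Edit distance can be maintained in near-linear time per edit (Charalampopoulos, Kociumaka, and Mozes 2020). The reason is that its distance matrices are encoded by permutations and can be multiplied in that form (Tiskin 2015). A kernel *sums* over alignments. Its matrices have arbitrary real entries, and an exponentially small entry can dominate a later product. This leads to the question studied here: *can sums over alignments be compressed and composed in near-linear time, with relative accuracy in every entry?*

We answer it with a framework called ***SK**eleton **I**nterpolation and **M**ultiplication (SKIM)*. SKIM applies to any matrix with positive entries and nonnegative minors. Its cost is near-linear in the dimension plus a quantity called the *mass*, which is read from the four corner entries. It needs no formula for the entries and no smoothness or integrality.

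**Contributions.**

- **Rank budget.** We bound the sum of the numerical ranks of column blocks of mass at most one, each under its own scaling (Proposition 1).
- **Compressed multiplication.** Matrices of mass at most $M$ have entrywise-accurate sketches of size $\tilde O(n+M)$. These can be multiplied deterministically in time $\tilde O(n+M)$ (Theorem 1).
- **Dynamic GAK.** For costs in $[0,\Delta]$ and $\nu\ge c_0\Delta\log^2T$, changing one time step of $x+a$ and sampling an exact alignment each take time $\tilde O(T)$. For metric costs at any temperature, an update takes time $\tilde O(T(1+(\Delta+V)/\nu))$, where $V$ is the total variation of $x$ (Theorem 2).
- **Dynamic edit kernels.** For costs in $[0,\Delta]$ and any temperature, one edit of the changing series takes time $\tilde O(T(1+\Delta/\nu))$ (Theorem 3).

## Problem Setup and Formulation

Let $T\ge4$. The series $x=(x_1,\dots,x_T)$ is fixed, and $z=x+a$ changes. An alignment $\pi$ is a path from $(1,1)$ to $(T,T)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. For a temperature $\nu>0$, put
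$$w_{ij}=e^{-\mathrm{dist}(x_i,z_j)/\nu},\qquad k_{\mathrm{GAK}}(x,z)=\sum_\pi\prod_{(i,j)\in\pi}w_{ij}.$$
The *Gibbs law* gives each alignment a probability proportional to its weight. Wherever the costs are differentiable,
$$\nabla_{a_j}\log k_{\mathrm{GAK}}(x,x+a)=-\frac1\nu\sum_i\Pr[(i,j)\in\pi]\,\nabla_{z_j}\mathrm{dist}(x_i,z_j).\tag{1}$$
One Gibbs sample therefore gives an unbiased estimate of the whole gradient.

The *edit kernel* $k_{\mathrm{edit}}(x,z)$ sums $e^{-\mathrm{cost}/\nu}$ over paths from $(0,0)$ to $(T,|z|)$ with the same steps. A diagonal step into $(i,j)$ costs $\mathrm{dist}(x_i,z_j)$. The other two steps cost $\mathrm{gap}(x_i)$ and $\mathrm{gap}(z_j)$. This includes the stochastic edit model of Ristad and Yianilos (1998).

**Transfer matrices.** Let $U_j[i,i']=\prod_{t=i}^{i'}w_{tj}$ for $i\le i'$, and $0$ otherwise. Let $N$ have ones on the superdiagonal and zeros elsewhere. Recording the last row visited in each column gives
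$$k_{\mathrm{GAK}}(x,z)=(A_1\cdots A_T)[1,T],\qquad A_1=U_1,\quad A_j=(\mathrm{Id}+N)U_j\ \ (j\ge2).$$
A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Nonnegative bidiagonal matrices and triangular all-ones matrices are TN. Positive scalings and products preserve the property, so each $A_j$ is TN.

**Mass.** We call a TN matrix *admissible* if all its entries are positive. Write $f$ and $l$ for the first and last row or column index, and define
$$\mu(A)=\log\frac{A_{ff}A_{ll}}{A_{fl}A_{lf}},\qquad \overline A_{ij}=e^{-\mu(A)}\frac{A_{ij}A_{ff}}{A_{if}A_{fj}}.$$
The mass $\mu(A)$ is the projective diameter of Birkhoff (1957). The rescaled matrix $\overline A$ has entries in $[e^{-\mu(A)},1]$.

**Conventions.** Rows and columns are indexed by subsets of $[n]$, where $n=2^h\ge32$. We write $A[I,J]$ for the submatrix on those indices of $A$ that lie in $I\times J$. Dyadic intervals are obtained by repeatedly halving $[n]$.

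Time counts real arithmetic operations and comparisons. An elementary function, a local cost, or a biased coin flip counts as one operation. The notation $\tilde O$ hides fixed powers of the parameter $g$ in matrix statements, and of $\log(T/\epsilon)$ in kernel statements.

| Symbol | Definition |
|---|---|
| $\mu(A)$, $\overline A$ | Mass and rescaled form of $A$ |
| $\rho_\tau(A)$ | Number of singular values of $A$ above $\tau$ |
| $I^+$ | Parent of the dyadic interval $I$ |
| $g$, $\eta$ | Group size and error of a sketch |
| $\kappa$, $K$ | $\kappa=n^2$ and $K=\kappa^{h+3}$ |
| $\Delta$, $\beta$ | Bound on local costs, and $\beta=\Delta/\nu$ |

*Table 1: Main notation.*

## SKIM Algorithmic Framework

We first describe the compressed representation and then the algorithm that multiplies two such representations.

### Sketches with Relative Error

A column set $P$ *$(\eta,\lambda)$-spans* column $j$ on rows $I$ if there are real numbers $y_p$ such that, for every row $i$ in $I$,
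$$\Big|A_{ij}-\sum_{p\in P}y_pA_{ip}\Big|\le\eta A_{ij},\qquad\sum_{p\in P}|y_p|A_{ip}\le\lambda A_{ij}.$$
The second inequality limits cancellation. Spanning of rows is defined symmetrically.

The *groups* of a set $S\subseteq[n]$ are the maximal dyadic intervals that contain between $1$ and $g$ elements of $S$.

**Definition 1.** Let $A$ be admissible, with rows $R$ and columns $S$. A *column scheme* of error $\eta<1$ stores a set $S_I$ for each dyadic $I$ that meets $R$, subject to three conditions.

1. $S_{[n]}=S$, and $S_I\subseteq S_{I^+}$ for $I\ne[n]$.
2. For each group $J$ of $S_{I^+}$, the set $J\cap S_I$ $(\eta,\kappa)$-spans every column of $J\cap S_{I^+}$ on rows $I$. The coefficients are stored.
3. For $I=\{i\}$, the entries $A_{ij}$ with $j\in S_I$ are stored with relative error $\eta$.

Its *size* is $\sum_I|S_I|$, and it stores $O(g)$ numbers per unit of size. A *row scheme*, with sets $R_J$, is a column scheme of $A^\top$. A *sketch* consists of one scheme of each kind.

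Thus fewer columns are kept as the row interval shrinks. The next proposition guarantees that enough columns can be discarded.

**Proposition 1 (rank budget).** *Let $A$ be admissible with $p$ rows. Let $J_1,\dots,J_b$ be disjoint nonempty intervals of columns with $\mu(A[:,J_s])\le1$. For $0<\tau\le1$,*
$$\sum_{s=1}^b\rho_\tau\big(\overline{A[:,J_s]}\big)\le p+O\big(b\log(n/\tau)+h^2\mu(A)\big).$$

A single block can have high numerical rank, but the term $p$ is paid only once for all blocks together.

### SKIM Multiplication Algorithm

**Key challenge.** To discard a row, we must check a linear relation on a long interval of columns. Reading the interval is too slow, and random sampling can miss an exceptional column.

The solution is that *a column scheme supplies the test columns needed to build a row scheme*, and conversely. For a sum of two matrices, we test both summands. Proposition 1 then resets the size, so that it does not grow from one operation to the next.

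**Definition 2.** We have *$(\eta,F)$-access* to an admissible matrix if the following hold.

1. Any entry can be computed with relative error $\eta$ in time $\tilde O(1)$.
2. For dyadic $I,J$ that meet the rows and columns, we can list a set $P(I,J)\subseteq J$ that $(\eta,K)$-spans every column in $J$ on rows $I$. This takes time $\tilde O(|P(I,J)|)$.
3. $\sum_{I,J}(|P(I,J)|-g)_+\le F$.

**Algorithm 1: Compress**

*Input:* $(\eta,F)$-access to one or two admissible matrices $C^t$ on $R\times S$ whose sum $C$ is admissible. Tildes denote computed entries.

*Output:* a row scheme of $C$.

Set $R_{[n]}=R$ and $\tau=n^3\eta$. Visit the dyadic intervals $J\ne[n]$ that meet $S$, from the top down. For each group $I$ of $R_{J^+}$, put $G=I\cap R_{J^+}$ and proceed as follows.

1. Estimate $\mu(C[G,J])$ from its corners. If the estimate exceeds $3/2$, put all of $G$ into $R_J$ and go to the next group.
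2. Fix $j_0\in J\cap S$ and set $u_i=\tilde C_{ij_0}$ for $i\in G$.
3. For each $t$ and each $p\in P^t(I,J)$, set $m_{tp}=\max_{i\in G}\tilde C^t_{ip}/u_i$ and $\tilde E_{i,(t,p)}=\tilde C^t_{ip}/(u_im_{tp})$.
4. For $G'\subseteq G$, let $\Phi(G')$ be the volume spanned by the rows $G'$ of $\tilde E$, divided by $\tau^{|G'|}$. Start from $G'=\emptyset$, where $\Phi=1$. Add, remove, or exchange one row as long as some such move more than doubles $\Phi$.
5. Put $G'$ into $R_J$. Let $X_{ii'}$ be the coefficients of the orthogonal projection of row $i$ of $\tilde E$ onto the rows $G'$. Store the coefficients $X_{ii'}u_i/u_{i'}$.

At the leaves, store the required entries.

A second run on $C^\top$, using the row scheme just built, completes the sketch.

**Algorithm 2: Multiply**

*Input:* sketches of $A$ and $B$, with row sets $R_H$ for $A$ and column sets $S_H$ for $B$. Here $H$ ranges over dyadic intervals of the shared index.

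*Output:* a sketch of $AB$.

Define $C_H=A[R_H,H]\,B[H,S_H]$ and work from the bottom up.

1. If $H$ is a singleton, then $C_H$ has rank one. Compress it directly.
2. Otherwise, write $C_H=\sum_{H'}A[R_H,H']B[H',S_H]$ over the children $H'$ of $H$. Obtain access to each summand from the sketch of $C_{H'}$ (Lemma 3), and compress the sum.
3. Return the sketch of $C_{[n]}=AB$.

**Instantiation for the GAK.** The matrices $A_j$ contain zeros. We remove them by allowing backward moves with small weights $\theta_t$:
$$L[i,i']=\prod_{t=i'}^{i-1}\theta_t\ \ (i'\le i),\qquad L[i,i']=0\ \ (i'>i),\qquad \hat A_j=A_jL.$$
Each $\hat A_j$ is admissible. A balanced binary tree stores sketches of products of consecutive $\hat A_j$. An update recomputes one path to the root.

## Theoretical Analysis

**Summary of results.** Theorem 1 bounds the size, time and error of SKIM. Theorems 2 and 3 apply it to alignment kernels. All proofs are in the Appendix.

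### Main Results

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $0<\eta\le n^{-ch^2}$ and $g\ge ch\log(n/\eta)$. Let $A$ and $B$ be admissible, with compatible indices and masses at most $M$. Call a sketch compact if its size is at most $cgh(n+M)$.*

*(a) $A$ has a compact sketch of error $\eta$. It can be computed from the entries in time $\tilde O(n^2+M)$.*

*(b) Such a sketch returns any entry in time $\tilde O(1)$. For $v\ge0$, it returns $Av$ or $v^\top A$ in time $\tilde O(n+M)$. Every returned number has relative error at most $K\eta$.*

*(c) From compact sketches of $A$ and $B$ of error $\eta$, Algorithm 2 computes a compact sketch of $AB$ of error $n^{ch^2/2}\eta$ in time $\tilde O(n+M)$.*

**Remark 1.** The product is again admissible with mass at most $M$, so multiplication can be iterated. Each level loses $O(\log^3n)$ bits of accuracy. A product tree of logarithmic depth therefore reaches accuracy $\epsilon$ with $g=\mathrm{polylog}(n/\epsilon)$.

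**Remark 2.** Linear dependence on the mass is necessary. A positive matrix is TN if $A_{ij}A_{i+1,j+1}\ge4A_{i,j+1}A_{i+1,j}$ for all $i,j$ (Katkova and Vishnyakova 2006). Hence $A_{ij}=64^{ij}4^{b_{ij}}$ is admissible for every $b\in\{0,1\}^{k\times k}$, and its mass is $O(k^2)$. Any description with entrywise relative error $1/2$ determines all $k^2$ bits of $b$.

**Assumption 1.** At all times, $0\le\mathrm{dist}(x_i,z_j)\le\Delta$ for a known $\Delta$. In addition, one of the following holds.

(i) $\nu\ge c_0\Delta\log^2T$, where $c_0$ is a sufficiently large absolute constant. In this case put $W=1$.

(ii) $\mathrm{dist}$ is a metric. In this case put $W=1+(\Delta+V)/\nu$, where $V=\sum_i\mathrm{dist}(x_i,x_{i+1})$.

**Theorem 2.** *Suppose Assumption 1 holds, and let $0<\epsilon<1/2$. A deterministic data structure, built in time $\tilde O(WT^2)$, supports the following operations.*

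*(a) Replace any one $z_j$ and return $k_{\mathrm{GAK}}(x,z)$ with relative error $\epsilon$, in worst-case time $\tilde O(WT)$.*

*(b) For any $j$, return all probabilities $\Pr[(i,j)\in\pi]$ with additive error $\epsilon$, in worst-case time $\tilde O(WT)$.*

*(c) Using fresh randomness, draw an alignment exactly from the current Gibbs law, in expected time $\tilde O(T)$.*

**Remark 3.** Case (i) allows arbitrarily rough signals and any bounded cost, including squared Euclidean cost. Belkhouja et al. describe setting $\nu$ to $\sqrt T$ times a median distance. For large $T$, this choice falls in case (i) whenever that median is comparable to $\Delta$.

By (1), an adversary that changes $s$ time steps per iteration obtains an unbiased full gradient of the penalty in expected time $\tilde O(sWT)$. It may choose those steps adaptively and in any order. Changing all $T$ steps at once still takes quadratic time.

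**Theorem 3.** *Suppose all substitution and gap costs lie in $[0,\Delta]$, and $|z|\le T$ at all times. For every $\nu>0$ and $0<\epsilon<1/2$, the value $k_{\mathrm{edit}}(x,z)$ can be maintained deterministically to relative error $\epsilon$. Each insertion, deletion, or substitution in $z$ takes worst-case time $\tilde O(T(1+\Delta/\nu))$.*

## Related Work

**Min-plus products and dynamic alignment.** Tiskin (2015) multiplies simple unit-Monge matrices in time $O(n\log n)$. Gawrychowski, Gorbachev, and Kociumaka (2025) treat Monge matrices with few nonzero mixed differences. Algorithm 2 borrows their outline: split the shared index, shrink both factors, and recurse. Their shrinking step uses exact repetition of rows up to an additive constant, which has no exact counterpart for generic path sums.

These products give near-linear updates for edit distance (Charalampopoulos, Kociumaka, and Mozes 2020), including small integer weights (Gorbachev and Kociumaka 2025). Bringmann et al. (2024) maintain DTW with arbitrary costs in time $O(T^{3/2}\log T)$ per operation. Product trees and expensive backward edges both come from this literature. These results concern minima. We know of no earlier published near-linear update bound for the sums in Theorems 2 and 3.

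**Compressed matrices.** Nested column subsets come from butterfly algorithms (Michielssen and Boag 1996; O'Neil, Woolfe, and Rokhlin 2010). Selection by local volume maximization follows Gu and Eisenstat (1996). Liu et al. (2021) reconstruct butterflies from fast matrix-vector products in time about $n^{3/2}$, assuming the needed ranks are small. Chen et al. (2024) compute near-optimal hierarchical approximations from such products. These methods control error in a matrix norm, which does not preserve exponentially small entries.

**Total positivity.** We use the classical description of TN matrices by planar networks (Whitney 1952; Lindström 1973; Brenti 1995; Fomin and Zelevinsky 2000). The auxiliary Lemma 5 is proved by the path-recoloring method of Rhoades and Skandera (2005).

## Conclusions

TN matrices with positive entries can be stored and multiplied, with relative accuracy in every entry, at a cost near-linear in dimension plus mass. This gives near-linear updates for bounded-cost edit kernels at fixed temperature. It also gives near-linear updates and exact sampling for the bounded-cost GAK above a polylogarithmic temperature, or at fixed temperature for metric costs and signals of bounded variation.

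The results are theoretical, and the logarithmic factors are large. Near-linear GAK updates for rough signals at fixed temperature remain open.

## References

- Belkhouja, T.; Yan, Y.; and Doppa, J. R. 2022. Training robust deep models for time-series domain: Novel algorithms and theoretical analysis. *AAAI*.
- Birkhoff, G. 1957. Extensions of Jentzsch's theorem. *Trans. AMS*.
- Brenti, F. 1995. Combinatorics and total positivity. *J. Combin. Theory A*.
- Bringmann, K.; Fischer, N.; van der Hoog, I.; Kipouridis, E.; Kociumaka, T.; and Rotenberg, E. 2024. Dynamic dynamic time warping. *SODA*.
- Charalampopoulos, P.; Kociumaka, T.; and Mozes, S. 2020. Dynamic string alignment. *CPM*.
- Chen, T.; Keles, F. D.; Halikias, D.; Musco, C.; Musco, C.; and Persson, D. 2024. Near-optimal hierarchical matrix approximation from matrix-vector products. arXiv:2407.04686.
- Cuturi, M.; and Blondel, M. 2017. Soft-DTW: A differentiable loss function for time-series. *ICML*.
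- Cuturi, M.; Vert, J.-P.; Birkenes, Ø.; and Matsui, T. 2007. A kernel for time series based on global alignments. *ICASSP*.
- Fomin, S.; and Zelevinsky, A. 2000. Total positivity: Tests and parametrizations. *Math. Intelligencer*.
- Gawrychowski, P.; Gorbachev, E.; and Kociumaka, T. 2025. Core-sparse Monge matrix multiplication: Improved algorithm and applications. *ESA*.
- Gorbachev, E.; and Kociumaka, T. 2025. Bounded edit distance: Optimal static and dynamic algorithms for small integer weights. *STOC*.
- Gu, M.; and Eisenstat, S. 1996. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*
- Katkova, O.; and Vishnyakova, A. 2006. On sufficient conditions for the total positivity and for the multiple positivity of matrices. *Linear Algebra Appl.*
- Lindström, B. 1973. On the vector representations of induced matroids. *Bull. London Math. Soc.*
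- Liu, Y.; Xing, X.; Guo, H.; Michielssen, E.; Ghysels, P.; and Li, X. S. 2021. Butterfly factorization via randomized matrix-vector multiplications. *SIAM J. Sci. Comput.*
- Michielssen, E.; and Boag, A. 1996. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Trans. Antennas Propag.*
- O'Neil, M.; Woolfe, F.; and Rokhlin, V. 2010. An algorithm for the rapid evaluation of special function transforms. *Appl. Comput. Harmon. Anal.*
- Rhoades, B.; and Skandera, M. 2005. Temperley-Lieb immanants. *Ann. Comb.*
- Ristad, E.; and Yianilos, P. 1998. Learning string-edit distance. *IEEE TPAMI*.
- Tiskin, A. 2015. Fast distance multiplication of unit-Monge matrices. *Algorithmica*.
- Whitney, A. 1952. A reduction theorem for totally positive matrices. *J. Analyse Math.*

## Appendix: Proofs of Technical Lemmas

We begin with five elementary facts.

**(F1)** The mass is the sum of the masses of all adjacent $2\times2$ submatrices, each of which is nonnegative. It therefore cannot increase on passing to a submatrix. The masses of disjoint row intervals, or of disjoint column intervals, sum to at most the total mass.

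**(F2)** A product of admissible matrices is admissible, by Cauchy–Binet, and $\mu(AB)\le\min(\mu(A),\mu(B))$. Indeed, $(AB)_{lj}/(AB)_{fj}$ is a weighted average of the ratios $A_{lk}/A_{fk}$, which differ by a factor of at most $e^{\mu(A)}$. Transposing gives the other bound.

**(F3)** Substituting $(\eta',\lambda')$-relations into an $(\eta,\lambda)$-relation gives an $(\eta+\lambda\eta',\lambda\lambda')$-relation.

**(F4)** Weyl's inequality gives $\rho_{s+t}(X+Y)\le\rho_s(X)+\rho_t(Y)$. Adding a row or column increases $\rho_t$ by zero or one. If $Y=D_1XD_2$ with positive diagonal $D_1,D_2$, and $0<Y\le\lambda X$ entrywise, then $\|D_1\|\|D_2\|\le\lambda$. In that case $\rho_{\lambda t}(Y)\le\rho_t(X)$.

**(F5)** A dyadic interval with between $1$ and $g$ elements of $S$ lies in one group. A dyadic interval with more than $g$ elements contains every group that it meets. There are at most $1+2h|S|/g$ groups, because each group other than $[n]$ has a parent with more than $g$ elements.

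### A.1 Proof of Theorem 1

We need three lemmas. All implied constants are absolute.

**Lemma 1.** *A column scheme of error $\eta$ and size $s$ gives $(K\eta,(h+1)s)$-access. Its spanning relations hold with $\kappa^h$ in place of $K$.*

**Lemma 2.** *There is a constant $c_1$ such that the following holds when $\eta\le n^{-c_1h}$ and $g\ge c_1h\log(n/\eta)$. In the setting of Algorithm 1, put*
$$\Sigma=|R|+|S|+\mu(C)+\sum_t\mu(C^t).$$
*The two runs produce a sketch of $C$ of error $n^{O(h)}\eta$ and size $O(gh\Sigma)$, in time $\tilde O(\Sigma+F)$.*

**Lemma 3.** *In Algorithm 2, let $H'$ be a child of $H$. Suppose the sketches of $A$, $B$ and $C_{H'}$ have error at most $\eta\le1/2$, and the last has size $s$. Then we have $(n^{O(h)}\eta,\ g(h+1)^2s)$-access to $A[R_H,H']B[H',S_H]$.*

*Part (a).* Exact entries and the sets $P(I,J)=J\cap S$ give $(\eta',O(hn^2))$-access for every $\eta'>0$. Apply Lemma 2 with $\eta'=\eta\,n^{-O(h)}$. Its hypotheses hold when $c$ is large.

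*Part (b).* Entries are given by Lemma 1. The procedure in its proof applies stored linear maps along a root-to-leaf path. Applying these maps to $v$ throughout the tree returns $\sum_j\tilde A_{ij}v_j$ at leaf $i$, in time $\tilde O(n+M)$. Since $v\ge0$, the relative error is at most $K\eta$. The row scheme handles $v^\top A$.

*Part (c).* At a leaf $H$, the stored entries of $A$ and $B$ give the entries of $C_H$ with error $3\eta$. Any one column $(0,1)$-spans all the others, so we have $(3\eta,0)$-access. At an internal node, Lemma 3 gives access to the summands. In both cases we apply Lemma 2.

Each of the $h+1$ levels multiplies the error bound by $n^{O(h)}$. For large $c$, all error bounds lie between $\eta$ and $n^{ch^2/2}\eta$. The hypotheses of Lemma 2 therefore hold throughout.

By (F1) and (F2), the value of $\Sigma$ at $H$ is at most $|R_H|+|S_H|+3\mu(A[:,H])$. The first two terms sum over $H$ to at most the input sizes. The last sums to at most $3(h+1)M$. The size bound in Lemma 2 does not depend on $F$, so the values of $F$ also sum to $\tilde O(n+M)$. This proves the time bound. At the root $\Sigma\le2n+3M$, so the output is compact. ∎

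### A.2 Proof of Theorem 2

Write $k=k_{\mathrm{GAK}}(x,z)$ and $\hat k=(\hat A_1\cdots\hat A_T)[1,T]$. Thus $\hat k$ sums over *augmented paths*, which may move backward after each column.

**Lemma 4.** *Under Assumption 1, there are explicit $\theta_i\in(0,1]$, independent of $z$, such that*
$$\sum_i\log(1/\theta_i)=O(WT\log(T/\epsilon)),\qquad(1-\epsilon/4)\hat k\le k\le\hat k.$$

*Mass.* We have
$$\hat A_j[1,1]\le2T,\qquad\hat A_j[1,T]\ge e^{-\beta T},\qquad\hat A_j[T,1]=\hat A_j[T,T]\prod_i\theta_i.$$
So every $\hat A_j$, and every product of them, has mass at most $M=\tilde O(WT)$.

*Leaves.* Above the diagonal, $A_j[i,t]=\alpha_i\omega_t$ for vectors $\alpha,\omega$ computable in time $O(T)$. Put $\Theta_t=\prod_{s<t}\theta_s$ and $\sigma_i=\sum_{t\ge i}\omega_t\Theta_t$. Then
$$\hat A_j[i,i']=\begin{cases}\alpha_i\sigma_{i'}/\Theta_{i'},&i<i',\\ (A_j[i,i]\Theta_i+\alpha_i\sigma_{i+1})/\Theta_{i'},&i\ge i'.\end{cases}\tag{2}$$
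On rows $I$, all columns to the left of $I$ are proportional. So are all columns to its right. Let $P(I,J)$ consist of the columns in $I\cap J$ and the first and last columns in $J$. This gives exact access with $F\le(h+1)^2n$. By Lemma 2, a leaf is sketched in time $\tilde O(WT)$.

*Part (a).* Take $n=\Theta(T)$ and leaf error $\eta_0=\epsilon n^{-c'h^3}$, with $c'$ large. Then $g=\mathrm{polylog}(T/\epsilon)$ suffices. The tree has height $O(h)$. By Theorem 1, every entry or vector query to a node has relative error at most $\delta=\epsilon/n^3$.

An update rebuilds one leaf from the data and performs $O(h)$ multiplications. The error at a node depends only on its height, so errors do not accumulate over updates. The root gives an estimate $\tilde k$ of $\hat k$, and Lemma 4 proves the claim. Initialization processes $O(T)$ nodes.

*Part (b).* Using $O(h)$ vector queries, approximate
$$\phi=e_1^\top\hat A_1\cdots\hat A_{j-1},\qquad\psi=L\hat A_{j+1}\cdots\hat A_Te_T.$$
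An augmented path visits $(i,j)$ during its forward moves with probability
$$\frac{(\phi A_j)_i\,(U_j\psi)_i}{w_{ij}\,\hat k}.$$
All these values follow from $\phi$ and $\psi$ in time $O(T)$ by nonnegative recurrences, with relative error $O(h\delta)$. By Lemma 4, the augmented law is within $\epsilon/4$ of the Gibbs law in total variation.

*Part (c).* We sample the last row $i_j$ visited in each column, with $i_0=1$ and $i_T=T$. Consider a tree node with endpoints $i\le i'$ and child matrices $B,B'$. Choose the middle row $t\in[i,i']$ with probability proportional to $\tilde B_{it}\tilde B'_{ti'}$, and recurse. Each level uses $O(T)$ entry queries.

Let $q$ be the probability of the sequence produced, which we compute along the way. Let $\omega=\prod_jA_j[i_{j-1},i_j]$ be its true weight. The normalizer at a node is at most $(1+\delta)^2(BB')_{ii'}$. Telescoping and using $\hat A_j\ge A_j$, every nondecreasing sequence satisfies
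$$q\ge\Big(\frac{1-\delta}{1+\delta}\Big)^{2T}\frac{\omega}{\hat k}\ge\frac{\omega}{2\tilde k}.$$

Accept with probability $\omega/(2\tilde kq)$, and otherwise repeat. An accepted sequence has law exactly $\omega/k$. A trial succeeds with probability $k/(2\tilde k)\ge1/3$.

Finally, when $j\ge2$ and $i_j>i_{j-1}$, enter column $j$ horizontally or diagonally with odds $w_{i_{j-1},j}:1$. All other steps are forced. ∎

### A.3 Proof of Theorem 3

Factor out the gap weights of all elements of $x$ and $z$. Horizontal and vertical steps then have weight $1$, and diagonal steps have weights $m_{ij}\in(0,e^{2\beta}]$.

On rows $0,\dots,T$, let $A_j=(\mathrm{Id}+N_j)U$. Here $N_j$ has the $m_{ij}$ on its superdiagonal, and $U$ is the upper triangular all-ones matrix. These matrices are TN. The forward vectors are $\phi_j=\mathbf 1^\top A_1\cdots A_j$, and we need $\phi_{|z|}(T)$.

The values $\phi_j(i)$ are nondecreasing in $j$. Splitting a path at its entry into row $i+1$ therefore gives
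$$\phi_j(i+1)\le(T+1)(1+e^{2\beta})\,\phi_j(i).$$
The choice (4) in Section A.7 now makes backward moves negligible, with $\sum_i\log(1/\theta_i)=O(T(\beta+\log(T/\epsilon)))$.

The upper triangular entries of $A_j$ lie in $[1,1+e^{2\beta}]$, so $\mu(A_jL)$ satisfies the same bound. Formula (2) still applies. Store the products in an AVL tree. Its height is $O(\log T)$ and an edit changes $O(\log T)$ nodes, so the proof of Theorem 2(a) applies. One vector query at the root gives the value. ∎

### A.4 Proof of Lemma 1

To compute $A_{ij}$, expand column $j$ along the path from the root to $\{i\}$, and then use the stored entries. At each stage, the expansion is supported in a dyadic interval with at most $g$ current columns. By (F5), that interval lies in a single group, so the property persists. The time is $\tilde O(1)$. By (F3), the error is at most $(h+1)\kappa^h\eta\le K\eta$.

Given $I$ and $J$, let $I'$ be the first node on the path from the root to $I$ with $|S_{I'}\cap J|\le g$. If there is none, take $I'=I$. Set $P(I,J)=S_{I'}\cap J$.

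By (F5), expansions of columns in $J$ stay inside $J$ until $I'$ is reached. Hence $P(I,J)$ $(K\eta,\kappa^h)$-spans these columns on rows $I$. Also, $(|P(I,J)|-g)_+\le|S_I\cap J|$. Each column lies in $h+1$ dyadic intervals, which gives the bound on $F$. ∎

### A.5 Proof of Lemma 2

*Selection.* The rows of $\tilde E$ have norm at most $\sqrt{2n}$, so Step 4 makes $O(g\log(n/\tau))$ moves. Once the Gram matrix is known, each move takes time $\tilde O(1)$. At termination the rows $G'$ are independent, and the following hold.

- No addition helps, so every row is within distance $2\tau$ of their span.
- No exchange helps, so $|X_{ii'}|\le2$. Indeed, exchanging $i'$ for $i$ multiplies the volume by at least $|X_{ii'}|$.
- No removal helps, so each selected row is at distance at least $\tau/2$ from the span of the others. Hence $\tilde E$ has at least $|G'|$ singular values that are at least $\tau/(2\sqrt n)$.

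Let $E_{i,(t,p)}=C^t_{ip}/(u_im_{tp})$. Then $0<E\le2$ and $|E-\tilde E|\le2\eta$ entrywise, so $\|E-\tilde E\|\le3n\eta$.

*Accuracy.* A group kept in Step 1 has mass above $1$, and its rows span themselves. Any other group has mass at most $2$. For such a group and $j\in J\cap S$, put $v_j=\max_{i\in G}C_{ij}/u_i$. Then
$$C_{ij}\le u_iv_j\le10\,C_{ij}\qquad(i\in G).\tag{3}$$

Fix $i\in G$, and define a linear functional on $\mathbb R^G$ by
$$\lambda(\xi)=\frac{\xi_i}{u_i}-\sum_{i'\in G'}X_{ii'}\frac{\xi_{i'}}{u_{i'}}.$$
It satisfies $|\lambda(\xi)|\le3n\max_{i'\in G}|\xi_{i'}|/u_{i'}$. On a test column,
$$|\lambda(C^t[G,p])|\le(2\tau+6n\eta)m_{tp}\le3\tau m_{tp}.$$

By the definition of access,
$$C^t[G,j]=\sum_py_pC^t[G,p]+\xi,\qquad|\xi_{i'}|\le\eta u_{i'}v_j.$$
Moreover, $|y_p|C^t_{i'p}\le Ku_{i'}v_j$ for all $i'\in G$, so $|y_p|m_{tp}\le2Kv_j$. Summing over $p$ and $t$ gives
$$|\lambda(C[G,j])|\le2(6nK\tau+3n\eta)v_j.$$
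Multiply by $u_i$ and use (3). The stored relation then has relative error $n^{O(h)}\eta$. Its cancellation bound is
$$\sum_{i'}|X_{ii'}|\frac{u_i}{u_{i'}}C_{i'j}\le2n\,u_iv_j\le20n\,C_{ij}\le\kappa C_{ij}.$$

*Size.* Fix $J$, and put $\mu_J=\mu(C[:,J])+\sum_t\mu(C^t[:,J])$. By (F1), at most $\mu_J$ groups have mass above $1$ in $C$ or in a summand. Together they contribute at most $g\mu_J$ rows.

Consider any other group. The part of $E$ belonging to $t$ is a rescaled submatrix of $\overline{C^t[G,J]}$, and is at most $2e$ times that submatrix entrywise. Since $\tau/(2\sqrt n)>3n\eta+4e\eta$, fact (F4) gives
$$|G'|\le\rho_{3n\eta+4e\eta}(\tilde E)\le\sum_t\rho_\eta\big(\overline{C^t[G,J]}\big).$$

Apply Proposition 1 to the transpose of each $C^t[R_{J^+},J]$. By (F5), the number of groups is $b\le1+2h|R_{J^+}|/g$. For large $c_1$, we obtain
$$\begin{aligned}|R_J|&\le2|J\cap S|+O\big(b\log(n/\eta)+(g+h^2)\mu_J\big)\\&\le\tfrac14|R_{J^+}|+O\big(g(|J\cap S|+\mu_J)\big).\end{aligned}$$
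Let $s_\ell$ be the total size at level $\ell$. Each parent has at most two children, so $s_{\ell+1}\le s_\ell/2+O(g\Sigma)$. The scheme therefore has size $O(gh\Sigma)$.

*Time and second run.* Each pair $(I,J)$ is processed at most once, in time $\tilde O(\sum_t|P^t(I,J)|)$. There are $\tilde O(\Sigma)$ processed pairs, so the total is $\tilde O(\Sigma+F)$.

By Lemma 1, the row scheme gives $(n^{O(h)}\eta,\tilde O(\Sigma))$-access to $C^\top$. The same analysis, with one summand, produces the column scheme. ∎

### A.6 Proof of Lemma 3

Put $D=A[R_H,H']B[H',S_H]$. Its submatrix on $R_{H'}\times S_{H'}$ is $C_{H'}$.

Multiply a stored row relation of $A$ on columns $H'$ by entries of $B$, and sum. Because these entries are positive, the result is an $(\eta,\kappa)$-relation for $D$ on all its columns. Likewise, the column relations of $B$ hold for $D$ on all its rows.

*Entries.* Expand row $i$ and column $j$, and query at most $g^2$ entries of $C_{H'}$. The error is at most $\eta+\kappa\eta+\kappa^2K\eta$.

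*Test columns.* If $|J\cap S_H|\le g$, take $P(I,J)=J\cap S_H$.

Otherwise, let $I^*=I$ if $|I\cap R_H|>g$, and let $I^*$ be the group of $R_H$ containing $I$ if not. By (F5), rows in $I$ expand into $I^*\cap R_{H'}$, and columns in $J$ expand into $J\cap S_{H'}$. Both sets are nonempty because $\eta<1$. Let $P$ be the set that Lemma 1 supplies for $C_{H'}$ and $(I^*,J)$.

Take $j\in J\cap S_{H'}$, and let $y_p$ be its $(K\eta,\kappa^h)$-coefficients on rows $I^*\cap R_{H'}$. We claim that they also work on any row $i\in I\cap R_H$. Let $\xi_{i'}$ be the expansion coefficients of that row. Since $D_{ip}\le2\sum_{i'}|\xi_{i'}|D_{i'p}$,
$$\sum_p|y_p|D_{ip}\le2\kappa^h\sum_{i'}|\xi_{i'}|D_{i'j}\le2\kappa^{h+1}D_{ij}.$$
Replacing row $i$ by its expansion then gives
$$\Big|D_{ij}-\sum_py_pD_{ip}\Big|\le\big(\eta+\kappa K\eta+2\kappa^{h+1}\eta\big)D_{ij}.$$
Compose this with the column relations. By (F3), $P$ spans every column in $J\cap S_H$ with error $n^{O(h)}\eta$ and cancellation bound $2\kappa^{h+2}\le K$.

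Each $I^*$ arises from at most $g(h+1)$ intervals $I$. Lemma 1 thus gives $F\le g(h+1)^2s$. ∎

### A.7 Proof of Lemma 4

Since $L\ge\mathrm{Id}$ entrywise, $k\le\hat k$.

**Case (ii).** Let $\phi_j=e_1^\top A_1\cdots A_j$. Suppose that $\phi_j(i+1)\le\Gamma_i\phi_j(i)$ for all $i,j$, with $\Gamma_i\ge1$. Choose
$$\theta_i=\gamma/\Gamma_i,\qquad\gamma=\epsilon/(4T).\tag{4}$$
A geometric series gives $\phi_jL\le\phi_j/(1-\gamma)$. By induction over the columns, $\hat k\le(1-\gamma)^{-T}k\le k/(1-\epsilon/4)$.

To find $\Gamma_i$, split an alignment at its entry into row $i+1$. With the convention $\phi_0=0$,
$$\phi_j(i+1)=\sum_{j'\le j}\big(\phi_{j'}(i)+\phi_{j'-1}(i)\big)\prod_{t=j'}^jw_{i+1,t}.$$
The triangle inequality gives $w_{i+1,t}\le e^{\mathrm{dist}(x_i,x_{i+1})/\nu}w_{it}$. If every $w_{i+1,t}$ is replaced by $w_{it}$, each of the $2j$ terms is at most $\phi_j(i)$. So we may take
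$$\Gamma_i=2T\,e^{T\,\mathrm{dist}(x_i,x_{i+1})/\nu}.$$
Then $\sum_i\log(1/\theta_i)\le TV/\nu+O(T\log(T/\epsilon))$.

**Case (i).** Put $\Lambda=\log(T/\epsilon)$ and $\theta_i=\theta=e^{-c_4\Lambda}$. The constants $c_2,c_3,c_4$ are chosen large, in that order. We show that an augmented path keeps a moderate slope at all scales, and deduce that it rarely moves backward.

In column $j$, an augmented path advances $u_j\ge0$ rows and then retreats $d_j\ge0$ rows. Put $\chi(0)=1$ and $\chi(u)=2$ for $u\ge1$. Then
$$\chi(u)e^{-\beta(u+1)}\le A_j[i,i+u]\le\chi(u),$$
except for an extra factor $1/2$ in the lower bound when $j=1$.

*Comparison with independent steps.* Condition on the endpoints of a segment of $\ell$ columns, with net rise $s\ell$ and $s\in[1/2,2]$. Choose $t\in[0.2,0.7]$ with $2t/(1-t^2)=s$. Under $\mathbb P_t$, let all $u_j$ and $d_j$ be independent, with laws proportional to $\chi(u)t^u$ and $(\theta/t)^d$. The mean of $u_j$ is $s$.

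All step sequences with the prescribed rise receive the same power of $t$. Those without backward moves stay inside the grid. Hence, for any event $\mathcal E$ on the segment,
$$\Pr[\mathcal E\mid\text{endpoints}]\le\frac{2e^{3\beta\ell}\,\mathbb P_t(\mathcal E)}{\mathbb P_t(\text{all }d_j=0,\ \sum_ju_j=s\ell)}\le O(\sqrt\ell)\,e^{3\beta\ell}\,\mathbb P_t(\mathcal E).\tag{5}$$
The last step uses $\theta\le1/(100T)$ and the local central limit theorem, uniformly for $t$ in a compact interval.

*Slopes.* Bisect the columns recursively until segments have length at most $c_3\Lambda$. The $u_j$ have uniformly bounded exponential moments near zero, and $(\mathbb E_te^{d_j})^T\le2$. Chernoff's bound therefore applies. Under $\mathbb P_t$, for $\lambda\le1$, the midpoint deviates from the line of slope $s$ by more than $\lambda\ell$ with probability at most $4e^{-\Omega(\lambda^2\ell)}$.

Take $\lambda_\ell=c_2\sqrt{\beta+\Lambda/\ell}$. By (5), such a deviation has conditional probability at most $\epsilon/(8T)$. If it does not occur, both halves have slope within $3\lambda_\ell$ of $s$. Along any branch,
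$$\sum3\lambda_\ell=O\big(c_2(\sqrt\beta\log T+c_3^{-1/2})\big)\le\tfrac14$$
when $c_0$ and $c_3$ are large. The initial slope is $1-1/T$. So all slopes remain in $[1/2,2]$ unless a deviation occurs.

*Final segments.* On a final segment with slope in $[1/2,2]$, inequality (5) bounds the probability of a backward move by $O(\ell^{3/2}e^{3\beta\ell}\theta)$. Here $\ell\le c_3\Lambda$ and $\beta\le1$, so this is at most $\epsilon/(8T)$ for large $c_4$.

There are at most $2T$ segments in all. A union bound gives $k/\hat k=\Pr[\text{no backward move}]\ge1-\epsilon/4$. ∎

### A.8 Proof of Proposition 1

We first show that two blocks in crossing position cannot both have large minors of high order. We then deduce that numerical rank is nearly additive across a column cut.

**Lemma 5.** *If $B=\begin{pmatrix}P&Q\\R&S\end{pmatrix}$ is TN with $r\times r$ blocks, then $2^{r^2/2}\det Q\det R\le\operatorname{per}B$.*

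*Proof.* We use three classical facts (Whitney 1952; Lindström 1973; see Fomin and Zelevinsky 2000).

- Matrices with all minors positive are dense among TN matrices.
- Each such matrix is the path-sum matrix of a planar acyclic network with positive edge weights, whose sources and sinks lie in order on opposite sides.
- Each minor is the total weight of the vertex-disjoint path families joining the corresponding sources and sinks.

By continuity, we may assume that $B$ has such a network. Color the families counted by $\det Q$ red, and those counted by $\det R$ blue. By planarity, every red path meets every blue path. The permanent counts all path families that join sources bijectively to sinks.

Fix the edge multiset $\mathcal U$ of one red-blue pair. Suppose it has $m$ vertices used by both colors, which we call *meetings*, and $d$ doubled edges. Distinguish the two copies of each doubled edge. Matching incoming to outgoing edges at every meeting gives $2^m$ labeled families. The permanent thus contains $2^{m-d}$ families with edge multiset $\mathcal U$.

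Cut $\mathcal U$ at the meetings into *strands*. Link two strands if they enter the same meeting, and also if they leave the same meeting. Linked strands must have opposite colors. A path component of the link graph ends at a source or sink, so its colors are forced. If there are $q$ cycle components, at most $2^{q-d}$ red-blue pairs have union $\mathcal U$.

Cycles alternate between entering and leaving links, and there are $m$ entering links. A cycle with only one entering link consists of two strands with the same head and the same tail. This cannot occur at the first meeting of a red path and a blue path of the fixed pair. There are $r^2$ distinct first meetings.

Share the count of each cycle equally among its entering links. Each first meeting receives at most $1/2$, so $q\le m-r^2/2$. All families with union $\mathcal U$ have the same weight. Summing over $\mathcal U$ proves the lemma. ∎

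**Lemma 6.** *Let $B=[B_1\mid B_2]$ be TN, with entries in $[0,1]$ and dimensions at most $n$. For $0<\tau\le1$,*
$$\rho_{3\tau}(B_1)+\rho_{3\tau}(B_2)\le\rho_\tau(B)+O(\log(n/\tau)).$$

*Proof.* Let $r=\lfloor4\log_2(n^2/\tau)\rfloor+1$. The squared $r\times r$ minors of a matrix sum to at least the product of its $r$ largest squared singular values. So a submatrix with $\rho_\tau\ge r$ has an $r\times r$ minor larger than $(\tau/n)^r$.

Cut the rows anywhere and write $B=\begin{pmatrix}P&Q\\R&S\end{pmatrix}$. Suppose $\rho_\tau(Q)\ge r$ and $\rho_\tau(R)\ge r$. Apply Lemma 5 to the $2r\times2r$ submatrix that contains the two large minors. It gives
$$2^{r^2/2}(\tau/n)^{2r}\le(2r)!\le n^{2r},$$
which contradicts the choice of $r$.

Now cut after the first row at which $\rho_\tau(Q)$ reaches $r$, or after the last row if it never does. Then $\rho_\tau(Q)\le r$ and $\rho_\tau(R)\le r$. Two applications of (F4) give
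$$\rho_{3\tau}(B_1)+\rho_{3\tau}(B_2)\le\rho_{2\tau}\big(\mathrm{diag}(P,S)\big)+2r\le\rho_\tau(B)+4r.\qquad∎$$

*Proof of Proposition 1.* Build a binary tree of height at most $h$ over the intervals $J_s$, in their natural order. For a node $v$, let $A_v$ consist of the columns below it, and put $\mu_v=\mu(A_v)$. Set $\tau_v=\tau$ at the leaves. At a node with children $v_1,v_2$, set
$$\tau_v=\tfrac13e^{-\mu_v}\min(\tau_{v_1},\tau_{v_2}).$$
Masses do not increase down the tree, so $\log(1/\tau_v)\le\log(1/\tau)+h(\mu_v+\log3)$.

Each $\overline{A_{v_i}}$ is a rescaling of the corresponding part of $\overline{A_v}$, and is at most $e^{\mu_v}$ times that part entrywise. Hence (F4) and Lemma 6 give
$$\rho_{\tau_{v_1}}(\overline{A_{v_1}})+\rho_{\tau_{v_2}}(\overline{A_{v_2}})\le\rho_{\tau_v}(\overline{A_v})+O\big(\log(n/\tau)+h\mu_v\big).$$
Sum this over the $b-1$ internal nodes. The rank at the root is at most $p$. By (F1), the masses of the internal nodes sum to at most $h\mu(A)$. This gives the stated bound. ∎
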